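\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gini}{\operatorname{Gini}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\Ri}{\mathfrak{R}}
\renewcommand{\hat}{\widehat}

\title{The Computational Limit of Relative Fairness:\\ A Chi-Squared Law for Federated Least Squares}
\author{Claude}
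\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\begin{abstract}
This paper determines how much \textit{relative fairness} a polynomial-time algorithm can guarantee to the clients of a federated least-squares problem. Suppose that some model with $k$ outputs distributes the losses over the clients according to a law $V$. We give an algorithm whose output contains a model with essentially no larger average loss and, up to an arbitrarily small error, a Lorenz curve above that of $V$ multiplied by an independent $\chi^2_k$ variable. No bound on the condition number is needed. We then prove, for every $k$ and every finite rational law $V$, that exceeding this curve at even one point is NP-hard. The two theorems give exact thresholds for the usual unfairness indices at once. With one output and a perfectly fair model available, the best guarantee is $2/\pi$ for the Gini coefficient and about $153$ for the 20:20 ratio. If a model with 20:20 ratio $R$ is available, the best guarantee is of order $R^{3}$. For the signed-weight objective proposed for relative fairness, ordinary distributionally robust optimization already has an almost optimal approximation ratio.
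\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In federated learning, one model serves many clients whose data differ, and it may serve some of them much better than others. The standard remedy is distributionally robust optimization (DRO), which minimizes the loss of the worst-off clients \citep{mohri2019,yu2023}. \citet{nakakita2024} call this \textit{absolute} fairness and point out that it leaves the disparity among clients uncontrolled. They propose to reduce a \textit{relative unfairness index}, the ratio of the large losses to the small losses. They also compare trained models by the Lorenz curves and Gini coefficients of the losses.

The basic question about this proposal is how small the index can be made. \citet{nakakita2024} replace the ratio by the numerator minus $\varphi$ times the denominator, and they show that the index of a global minimizer is non-increasing in $\varphi\in[0,1)$. This compares one minimizer with another, but it gives no comparison with the fairest model. Moreover, some clients receive negative weights, which can destroy convexity. For the 20:20 ratio, their convergence theorem requires $\varphi<1/(1+\kappa)$, where $\kappa$ is the condition number of the losses. Even for linear regression, it has remained open what an efficient algorithm can promise when a fair model exists.

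In this study, we answer the question exactly for least squares. Suppose that the models have $k$ outputs and that some model has loss distribution $V$. Then the best Lorenz curve that can be guaranteed in polynomial time is the Lorenz curve of
\begin{equation*}
    V\times\chi^2_k,\qquad\text{with the two factors independent.}
\end{equation*}
In other words, limited computation has the same effect on fairness as multiplying the loss of each client by chi-squared noise. The law does not depend on the choice of an index, on the number of clients, or on the dimension. Table \ref{tab:thresholds} shows its values when a perfectly fair model exists.

\begin{table}[htbp]
    \centering
    \begin{tabular}{l|c|ccc}\toprule
        Index & Fairest model & $k=1$ & $k=2$ & $k=10$\\\midrule
        Gini coefficient & $0$ & $2/\pi$ & $1/2$ & $63/256$\\
        20:20 ratio $\Ri_{0.2,0.2}$ & $1$ & $153$ & $24.3$ & $3.6$\\
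        Palma-type ratio $\Ri_{0.1,0.4}$ & $1$ & $49.7$ & $14.1$ & $3.2$\\\bottomrule
    \end{tabular}
    \caption{Thresholds when some model with $k$ outputs gives all clients the same loss. Any larger value can be reached in polynomial time, and reaching any smaller value is NP-hard. The last two rows are rounded.}
    \label{tab:thresholds}
\end{table}

The chi-squared law enters through two opposite inequalities. On the algorithmic side, we round a semidefinite relaxation with $k$ independent Gaussian columns, and the resulting loss of any client is \textit{less} dispersed than $\chi^2_k$. On the hardness side, we use instances in which the residuals of every model look like mixtures of centered Gaussian vectors in $\R^k$, and the squared norm of such a mixture is \textit{more} dispersed than $\chi^2_k$. A localization step turns the first inequality, which holds on average, into a property of a single model.

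Our contributions are the following.

\textbf{Algorithm}
We develop \textsc{Lorenz-Round}, which needs one message from each client. A single model in its output attains the whole Lorenz curve of $V\times\chi^2_k$, with essentially no increase in the average loss (Theorem \ref{thm:upper}).

\textbf{Matching Hardness}
We prove that no point of this curve can be improved unless $\mathrm{NP}=\mathrm{RP}$, for every $k$ and every finite rational $V$ (Theorem \ref{thm:lower}).

\textbf{Thresholds for Indices}
We derive the exact approximation curve of the Gini coefficient, a power law with exponent $1+2/k$ for the relative unfairness index, nearly matching bounds for the objective of \citet{nakakita2024}, and the exact benefit of deploying several models in rotation (Section \ref{sec:indices}).

\subsection{Related Works}

Fairness among clients has mostly been pursued with nonnegative weights \citep{mohri2019,li2020,yu2023}. For least squares, such problems are convex, and fast solvers are available \citep{manoj2026}. Negative weights appear in risk extrapolation \citep{krueger2021} and in methods that equalize group errors. \citet{diana2021} observe that they prevent the use of linear regression as an exact subroutine. \citet{khalili2023} solve the equalized-loss problem for two groups through a sequence of convex programs, and \citet{woodworth2017} prove conditional hardness for equalized odds. These works do not give an approximation threshold for the disparity among many clients.

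Gaussian rounding of semidefinite programs is a classical technique for quadratic problems \citep{nesterov1998,luo2007}, including rounding to rank $k$ \citep{so2008,briet2010}. \citet{karnin2011} use a Gaussian combination to find a hyperplane that is far from most of the given points. This bounds the lower tail of a residual distribution up to constants. Our localization step follows the idea of conditioning a relaxation until its global correlations vanish \citep{barak2011,raghavendra2012}; see also \citet{barak2017} and \citet{eldan2020}.

The closest hardness results concern operator norms. \citet{guruswami2016}, \citet{briet2017}, and \citet{bhattiprolu2019} derive inapproximability factors given by Gaussian moments from Smooth Label Cover. In our terms, they treat certain power means of the losses for one output and a constant $V$. We use their subspace construction and their decoding argument (Lemma \ref{lem:decode}). Moment bounds do not determine a Lorenz curve, a Gini coefficient, or a ratio of tails. To our knowledge, the threshold for the whole curve, its form for general $V$ and $k$, and its attainment by a single model are new.

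\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The probability simplex in $\R^n$ is $\Delta^{n-1}$, and $\Delta^{n-1}_\alpha=\{a\in\Delta^{n-1}:\max_ia_i\le1/(\alpha n)\}$. A vector $y\in[0,\infty)^n$ is identified with the random variable $y_I$, where $I$ is uniform on $[n]$, and $\bar y$ is its mean. We put $C_k=\|G\|^2/k$ for a standard Gaussian vector $G\in\R^k$, so that $\Ep C_k=1$. In a product such as $VC_k$, the factors are always independent.

\section{Preliminary}\label{sec:prelim}

\subsection{Federated Least Squares}

Client $i\in[n]$ holds features $X_i\in\R^{N_i\times d}$ and targets $Y_i\in\R^{N_i\times k}$. A model is a matrix $\theta\in\R^{d\times k}$, and the loss of client $i$ is
\begin{equation*}
    f_i(\theta)=\|X_i\theta-Y_i\|^2 .
\end{equation*}
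Sample weights and ridge penalties can be absorbed into $X_i$ and $Y_i$. The setting includes training the last layer of a network with the squared loss. We write $f(\theta)=(f_1(\theta),\ldots,f_n(\theta))$, and $\bar f(\theta)$ for its mean. The only condition we need excludes the ratio $0/0$.

\begin{assumption}\label{assump:positive}
    No model fits all the data exactly, that is, $\bar f(\theta)>0$ for every $\theta$.
\end{assumption}

The \textit{loss distribution} of $\theta$ is the law of $f(\theta)/\bar f(\theta)$. A model is \textit{perfectly fair} if all of its losses are equal.

\subsection{Lorenz Curves and Unfairness Indices}

\begin{definition}[Lorenz curve]
    Let $V\ge0$ be an integrable random variable with left-continuous quantile function $Q_V$. For $u\in[0,1]$, put $L_V(u)=\int_0^uQ_V(s)\,ds$. If $\Ep V>0$, the \textit{Lorenz curve} of $V$ is $\ell_V=L_V/\Ep V$.
\end{definition}

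Thus $\ell_{f(\theta)}(u)$ is the share of the total loss borne by the fraction $u$ of clients with the smallest losses. A higher curve means a fairer model. For a vector $y$, we have
\begin{equation}\label{eq:lorenz:min}
    L_y(u)=\min\Big\{\frac1n\sum_{i=1}^nb_iy_i:\ b\in[0,1]^n,\ \sum_{i=1}^nb_i=un\Big\}.
\end{equation}

\begin{example}[Relative unfairness index]
    For $A,B\subset\Delta^{n-1}$, let $F_A(\theta)=\max_{a\in A}\langle a,f(\theta)\rangle$ and $F_B(\theta)=\min_{b\in B}\langle b,f(\theta)\rangle$. The index of \citet{nakakita2024} is $F_A/F_B$. For their main choice $A=\Delta^{n-1}_\alpha$ and $B=\Delta^{n-1}_\beta$, it equals $\Ri_{\alpha,\beta}(f(\theta))$, where
    \begin{equation*}
        \Ri_{\alpha,\beta}(V)=\frac{(1-\ell_V(1-\alpha))/\alpha}{\ell_V(\beta)/\beta}.
    \end{equation*}
\end{example}

\begin{example}[Gini coefficient]
    With an independent copy $V'$ of $V$,
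    \begin{equation*}
        \Gini(V)=1-2\int_0^1\ell_V(u)\,du=1-\frac{\Ep\min\{V,V'\}}{\Ep V}.
    \end{equation*}
\end{example}

\begin{example}[Chi-squared law]\label{ex:chi}
    Let $P_k$ be the distribution function of $\chi^2_k$. The standard formulas for the gamma distribution give
    \begin{equation*}
        \ell_{C_k}(u)=P_{k+2}(P_k^{-1}(u)),\qquad g_k:=\Gini(C_k)=\frac{\Gamma((k+1)/2)}{\sqrt\pi\,\Gamma(k/2+1)} .
    \end{equation*}
    Since $P_k(s)$ is of order $s^{k/2}$ near zero, $\ell_{C_k}(u)/u^{1+2/k}$ lies between two positive constants on $(0,1]$.
\end{example}

\section{Main Result: Chi-Squared Law for Relative Fairness}\label{sec:main}

\subsection{Attainability}

The first theorem compares the output of an algorithm with an arbitrary model $\theta^\star$, which the algorithm does not know.

\begin{theorem}[Attainability]\label{thm:upper}
    Let $\varepsilon\in(0,1)$. Under Assumption \ref{assump:positive}, there is a randomized algorithm that runs in time $n^{O(1/\varepsilon)}2^{O(1/\varepsilon^3)}$ times a polynomial in the input size and outputs a list of models with the following property. For every model $\theta^\star$, with loss distribution $V$, the list contains with probability at least $2/3$ a model $\hat\theta$ such that
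    \begin{equation*}
        \bar f(\hat\theta)\le(1+\varepsilon)\bar f(\theta^\star)\qquad\text{and}\qquad \ell_{f(\hat\theta)}(u)\ge\ell_{VC_k}(u)-\varepsilon\quad\text{for all }u\in[0,1].
    \end{equation*}
\end{theorem}

The list does not depend on an index. A user can fix an index and a budget for the average loss afterwards, and then pick the best entry. The guarantee holds for all sample sizes and for singular designs.

\subsection{Hardness}

We call a law on $[0,\infty)$ \textit{finite rational} if it has mean one and finitely many atoms, whose values and probabilities are rational.

\begin{theorem}[Hardness]\label{thm:lower}
    Fix $k\in\N$, $\varepsilon>0$, and a finite rational law $V$. For instances with $k$ outputs and rational data satisfying Assumption \ref{assump:positive}, it is NP-hard to distinguish between the following cases:
    \begin{enumerate}
        \item[(Yes)] some model has loss distribution $V$;
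        \item[(No)] every model $\theta$ satisfies $\ell_{f(\theta)}(u)\le\ell_{VC_k}(u)+\varepsilon$ for all $u\in[0,1]$.
    \end{enumerate}
\end{theorem}

An algorithm that exceeds $\ell_{VC_k}$ by a fixed amount at some point on every Yes instance would separate the two cases. This remains true if the algorithm is told $V$ and may use models with arbitrarily large average loss. Hence Theorem \ref{thm:upper} is sharp for each $V$ separately.

\begin{remark}[Strongly convex losses]\label{rem:convex}
    For $V\equiv1$, Theorem \ref{thm:lower} also holds with positive and strongly convex losses. Remove redundant features and replace $f_i$ by $f_i+\varepsilon\bar f$, with $\varepsilon$ rational. A perfectly fair model stays perfectly fair, and every Lorenz curve moves by at most $\varepsilon$. The condition number of these instances is not bounded by a constant, so there is no conflict with the convergence theorem of \citet{nakakita2024}.
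\end{remark}

\begin{remark}[Relation to absolute fairness]
    If a perfectly fair model is Pareto efficient, then every minimizer of $\max_if_i$ has the same losses, and convex optimization finds one. For $V\equiv1$, the barrier therefore arises only when relative fairness asks for something beyond absolute fairness.
\end{remark}

\section{Theory on Unfairness Indices}\label{sec:indices}

In this section, we translate the law into thresholds for specific criteria. A guarantee is \textit{attainable} if a randomized polynomial-time algorithm returns a model meeting it with probability at least $2/3$. It is \textit{unattainable} if such an algorithm would imply $\mathrm{NP}=\mathrm{RP}$. The number $k$ and the parameters in the statements are fixed, and $\alpha,\beta,\gamma,\varphi,R$ are rational.

\subsection{Relative Unfairness Index}

\begin{corollary}\label{cor:index}
    Let $\alpha,\beta>0$ and $\alpha+\beta\le1$.
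    \begin{enumerate}
        \item[(i)] On instances with a perfectly fair model, the guarantee $\Ri_{\alpha,\beta}\le\rho$ is attainable if $\rho>\Ri_{\alpha,\beta}(C_k)$ and unattainable if $\rho<\Ri_{\alpha,\beta}(C_k)$.
        \item[(ii)] There are $c,c'>0$, depending only on $(k,\alpha,\beta)$, such that the following holds for every $R\ge1$. On instances that have a model with $\Ri_{\alpha,\beta}\le R$, the guarantee $\Ri_{\alpha,\beta}\le c'R^{1+2/k}$ is attainable, and the guarantee $\Ri_{\alpha,\beta}\le cR^{1+2/k}$ is unattainable.
    \end{enumerate}
\end{corollary}

For scalar regression, efficient computation thus cubes the index. In particular, the 20:20 ratio and the Palma ratio have no constant-factor approximation for any fixed $k$, unless $\mathrm{NP}=\mathrm{RP}$.

\subsection{Gini Coefficient}

For the Gini coefficient, the threshold is an affine function of the optimum.

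\begin{corollary}\label{cor:gini}
    Let $\gamma\in[0,1)$. On instances that have a model with Gini coefficient at most $\gamma$, the guarantee $\Gini\le\rho$ is attainable if $\rho>g_k+(1-g_k)\gamma$ and unattainable if $\rho<g_k+(1-g_k)\gamma$.
\end{corollary}

\subsection{Relative Fairness Discrepancy}

Up to normalization, the objective of \citet{nakakita2024} is $D_\varphi=F_A-\varphi F_B$. Let $A=B$, and let $\theta_0$ solve the ordinary DRO problem $\min_\theta F_A(\theta)$. Since $0\le F_B\le F_A$, every $\theta$ satisfies
\begin{equation*}
    D_\varphi(\theta_0)\le F_A(\theta_0)\le F_A(\theta)\le\frac{D_\varphi(\theta)}{1-\varphi}.
\end{equation*}
Ignoring $\varphi$ therefore gives the approximation ratio $1/(1-\varphi)$. Little more is possible.

\begin{corollary}\label{cor:discrepancy}
    Let $\varphi\in(0,1)$.
    \begin{enumerate}
        \item[(i)] Let $A=B=\Delta^{n-1}_\alpha$ with $0<\alpha<1/2$. Put $\alpha'=\alpha/(1-\alpha)$ and $\rho_\star=\Ri_{\alpha',\alpha'}(C_k)$. Every approximation ratio below $(1-\varphi/\rho_\star)/(1-\varphi)$ for minimizing $D_\varphi$ is unattainable.
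        \item[(ii)] If $A=B=\Delta^{n-1}$, every approximation ratio below $1/(1-\varphi)$ is unattainable.
    \end{enumerate}
\end{corollary}

For $k=1$ and $\alpha=0.2$, we have $\rho_\star>86$. The problem is thus NP-hard for every positive $\varphi$, and ordinary DRO is within $1.2\%$ of the best worst-case ratio. For the largest and the smallest loss, ordinary DRO has exactly the best ratio.

\subsection{Rotation of Several Models}

A server can reduce disparity by alternating among models. A \textit{rotation} of $K$ models $\theta_1,\ldots,\theta_K$ with weights $p\in\Delta^{K-1}$ has the loss vector $\sum_jp_jf(\theta_j)$.

\begin{corollary}\label{cor:rotation}
    Fix $K\in\N$. Theorem \ref{thm:upper} holds with $C_{kK}$ in place of $C_k$ if the list consists of rotations of $K$ models. Theorem \ref{thm:lower} holds with $C_{kK}$ in place of $C_k$ and with the No case extended to all rotations of $K$ models.
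\end{corollary}

When a perfectly fair model exists, the threshold for the Gini coefficient is therefore $g_{kK}$, which is asymptotic to $\sqrt{2/(\pi kK)}$.

\section{Algorithm}\label{sec:algorithm}

\subsection{Algorithm Design}

Each client sends $X_i^\top X_i$, $X_i^\top Y_i$, and $\|Y_i\|^2$ once. These determine $f_i$, and the server does the remaining work. We use the parameters
\begin{equation*}
    q=\lceil18/\varepsilon\rceil,\qquad\eta=1/q,\qquad\delta=\eta^3/10,\qquad T=4/\delta+1 .
\end{equation*}

\paragraph{Normalization.}
After removing redundant features, $H=n^{-1}\sum_iX_i^\top X_i$ is invertible. Let $\theta_{\mathrm{ls}}$ minimize $\bar f$, and put $s_0=\bar f(\theta_{\mathrm{ls}})^{1/2}>0$. For $\tau\in(0,1]$ and $w\in\R^{d\times k}$, define
\begin{equation*}
    \theta(\tau,w)=\theta_{\mathrm{ls}}+\frac{s_0}{\tau}H^{-1/2}w,\qquad Z_i(\tau,w)=\frac{\tau}{s_0}\big(X_i\theta(\tau,w)-Y_i\big),\qquad z_i(\tau,w)=\|Z_i(\tau,w)\|^2 .
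\end{equation*}
The rescaled residual $Z_i$ is linear in $(\tau,w)$. By the normal equations,
\begin{equation}\label{eq:isometry}
    \bar z(\tau,w)=\tau^2+\|w\|^2 .
\end{equation}
Every model can be written as $\theta^\star=\theta(\tau^\star,w^\star)$ with $\tau^\star=s_0/\bar f(\theta^\star)^{1/2}$. Then $\|w^\star\|\le1$, and $z(\tau^\star,w^\star)$ is its loss distribution $V$.

\paragraph{Relaxation.}
A \textit{guess} consists of $\tau\in\{\eta,2\eta,\ldots,1\}$ and $u_1,\ldots,u_q\in\{1/n,\ldots,1\}$. It is \textit{correct} for $\theta^\star$ if $\tau^\star\le\tau<\tau^\star+\eta$ and each $u_j$ is the least multiple of $1/n$ with $\ell_V(u_j)\ge j\eta$. For a given guess, the violation of a vector $y$ is
\begin{equation*}
    \viol(y)=\max\Big\{0,\ \bar y-1,\ \max_{j\in[q]}\big(j\eta-L_y(u_j)\big)\Big\}.
\end{equation*}
It is convex in $y$ by \eqref{eq:lorenz:min}. Regard $w$ as a vector in $\R^{dk}$ by stacking its columns, and let
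\begin{equation*}
    \mathcal M=\{(\mu,S):S\succeq\mu\mu^\top,\ \tr S\le1\},\qquad\mathcal S=\{\sigma\succeq0:\tr\sigma=1\}.
\end{equation*}
For $(\mu,S)\in\mathcal M$, take a random $w$ with mean $\mu$ and second moment $S$. Put $y_i(\mu,S)=\Ep z_i(\tau,w)$ and, for an \textit{anchor} $x\in\R^{dk}$, put $M_x(\mu,S)=\Ep(w-x)(w-x)^\top$. Both are affine functions of $(\mu,S)$. We consider the convex--concave problem
\begin{equation}\label{eq:saddle}
    \min_{(\mu,S)\in\mathcal M}\ \max_{\sigma\in\mathcal S}\ \Big\{\frac{\viol(y(\mu,S))}{\eta}+\frac{\langle\sigma,M_x(\mu,S)\rangle}{\delta}\Big\}.
\end{equation}
We need only a pair of strategies with duality gap at most $1$. The ellipsoid method, applied to the problem of each player, finds one in polynomial time \citep{grotschel1988}. As is customary for semidefinite rounding, we treat linear algebra and Gaussian sampling as exact.

\paragraph{Rounding and Localization.}
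The primal solution is rounded with Gaussian noise that is shared equally among the $k$ columns. This preserves all expected losses. The dual solution is used to move the anchor. If the relaxation is forced to have a large variance in some direction, then $\sigma$ is correlated with $w^\star-x$, and a random step drawn from $\sigma$ approaches $w^\star$ with constant probability.

\begin{algorithm}[htbp]
\caption{One trial of \textsc{Lorenz-Round}}\label{alg:trial}
\begin{algorithmic}
    \Require A guess $(\tau,u_1,\ldots,u_q)$
    \State $x\gets0$
    \For{$t\gets1$ to $T$}
        \State Compute $((\mu,S),\sigma)$ with duality gap at most $1$ in \eqref{eq:saddle}
        \State $\Sigma\gets$ the average of the $k$ diagonal $d\times d$ blocks of $S-\mu\mu^\top$
        \State $w\gets\mu+(\xi_1,\ldots,\xi_k)$ with independent $\xi_c\sim N(0,\Sigma)$ \Comment{Rounding}
        \State Add $\theta(\tau,w)$ to the list
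        \State Diagonalize $\sigma=\sum_j\sigma_je_je_j^\top$ and draw independent uniform signs $\epsilon_j$
        \State $x\gets x+\frac{\sqrt\delta}{2}\sum_j\epsilon_j\sqrt{\sigma_j}\,e_j$ \Comment{Localization}
    \EndFor
\end{algorithmic}
\end{algorithm}

\textsc{Lorenz-Round} runs $\lceil3(32/3)^T\rceil$ independent trials of Algorithm \ref{alg:trial} for each of the $qn^q$ guesses, and it outputs all the models produced.

\subsection{Theoretical Analysis}

Theorem \ref{thm:upper} rests on two lemmas. The first says that $C_k$ is the most dispersed law that the rounding can give to a client, whatever its data are.

\begin{lemma}[Chi-squared comparison]\label{lem:comparison}
    Let $Z$ be a random matrix whose $k$ columns are independent Gaussian vectors with a common covariance and arbitrary means. Put $y=\Ep\|Z\|^2$. Then, for all $t\ge0$,
    \begin{equation*}
        \Ep\min\{\|Z\|^2,t\}\ge\Ep\min\{yC_k,t\}.
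    \end{equation*}
\end{lemma}

This controls the expected Lorenz curve. It is not enough, because different draws could be good at different points of the curve. The second lemma supplies a relaxed solution with small variance in every direction, for which the whole curve concentrates.

\begin{lemma}[Localization]\label{lem:localization}
    Suppose that the guess is correct for $\theta^\star$. With probability at least $(3/32)^T$, some iteration of Algorithm \ref{alg:trial} computes $(\mu,S)$ such that
    \begin{equation}\label{eq:localized}
        \viol(y(\mu,S))\le5\eta\qquad\text{and}\qquad S-\mu\mu^\top\preceq5\delta I .
    \end{equation}
\end{lemma}

The proofs are in Appendix \ref{app:upper}.

\section{Conclusion}

We identified the limit of efficient relative fairness in federated least squares: an available loss distribution can be matched up to an independent chi-squared factor, and no better. The factor shrinks only through more outputs or more models in rotation. The result is a worst-case statement about models that are linear in their parameters and trained with the squared loss. Its hardness part does not cover bounded condition numbers or predictors outside the model class. Our algorithm locates the threshold, but its dependence on $\varepsilon$ makes it impractical. We leave open whether the whole curve can be attained in time polynomial in $1/\varepsilon$, and what the corresponding law is for the cross-entropy loss.

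\appendix

\section{Technical Results}\label{app:technical}

For an integrable $V\ge0$ and $t\ge0$, put $m_V(t)=\Ep\min\{V,t\}$. The following duality is standard \citep{ogryczak2002,shaked2007}; we include a proof because we need a version with an error term.

\begin{lemma}\label{lem:duality}
    Let $U,V,W\ge0$ be integrable, with $\Ep U=1$, and let $\eta\ge0$.
    \begin{enumerate}
        \item[(i)] $L_V(u)=\sup_{t\ge0}\{m_V(t)-(1-u)t\}$ and $m_V(t)=\min_{u\in[0,1]}\{L_V(u)+(1-u)t\}$.
        \item[(ii)] $L_V\ge L_W-\eta$ on $[0,1]$ if and only if $m_V\ge m_W-\eta$ on $[0,\infty)$.
        \item[(iii)] If $L_V\ge L_W-\eta$, then $L_{VU}\ge L_{WU}-\eta$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    We have $m_V(t)=\int_0^1\min\{Q_V(s),t\}\,ds\le L_V(u)+(1-u)t$. Equality holds when $Q_V\le t$ on $(0,u)$ and $Q_V\ge t$ on $(u,1)$. Every $t$ has such a $u$, and every $u<1$ has such a $t$. For $u=1$, let $t\to\infty$. This proves (i), and (ii) follows from (i). For (iii), use (ii) and $m_{VU}(t)=\Ep[U\,m_V(t/U);\,U>0]$.
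\end{proof}

\begin{lemma}\label{lem:clt}
    For $r\in\N$ and $b,\eta>0$, there is $\nu>0$ with the following property. Let $a_1,\ldots,a_J\in\R^r$ satisfy $s:=\sum_j\|a_j\|^2\le b$ and $\max_j\|a_j\|\le\nu$, and let $\epsilon_j$ be independent uniform signs. Then, for all $t\ge0$,
    \begin{equation*}
        \Ep\min\Big\{\Big\|\sum_j\epsilon_ja_j\Big\|^2,\,t\Big\}\le\Ep\min\{sC_r,t\}+\eta .
    \end{equation*}
\end{lemma}

\begin{proof}
    Otherwise, there is a sequence of counterexamples with $\max_j\|a_j\|\to0$. Along a subsequence, $\sum_ja_ja_j^\top$ converges to a matrix $\Lambda$ with eigenvalues $\lambda_1,\ldots,\lambda_r$, and $s\to\tr\Lambda$. By the Lindeberg central limit theorem, $\|\sum_j\epsilon_ja_j\|^2$ converges in law to $W=\sum_c\lambda_cG_c^2$. These variables are nonnegative and their means converge, so the convergence holds in the $1$-Wasserstein distance. Since $\min\{\cdot,t\}$ is $1$-Lipschitz, the left-hand side converges to $m_W(t)$ uniformly in $t$. Likewise, $m_{sC_r}$ converges uniformly to $m_{(\tr\Lambda)C_r}$.

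    The $r$ cyclic shifts of $(G_1,\ldots,G_r)$ give $r$ copies of $W$ whose average is $(\tr\Lambda)C_r$. Concavity of $\min\{\cdot,t\}$ yields $m_W\le m_{(\tr\Lambda)C_r}$, which is a contradiction.
\end{proof}

\section{Guarantee of \textsc{Lorenz-Round}}\label{app:upper}

We use one observation twice. By \eqref{eq:lorenz:min}, $L_{z(\tau,w)}(u)^{1/2}$ is a minimum of seminorms of $(\tau,w)$. By \eqref{eq:isometry}, each of them is at most the Euclidean norm. Therefore,
\begin{equation}\label{eq:lipschitz}
    (\tau,w)\mapsto L_{z(\tau,w)}(u)^{1/2}\quad\text{is $1$-Lipschitz for every }u\in[0,1].
\end{equation}

\subsection{Proof of Lemma \ref{lem:comparison}}

\begin{proof}
    (a) We first treat a single row $a+sG$, where $a\in\R^k$, $s\ge0$, and $G$ is standard Gaussian. Let $\psi=\min\{\cdot,t\}$. By rotation invariance, $\Ep\psi(\|a+sG\|^2)=h(\|a\|^2)$ for a function $h$. We claim that $h$ is concave.

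    This is clear for $s=0$. For $s>0$, the Poisson representation of the noncentral chi-squared law gives $h(x)=\Ep c_N$, where $N$ is Poisson with mean $x/(2s^2)$ and $c_j=\Ep\psi(s^2\chi^2_{k+2j})$. Let $W\sim s^2\chi^2_{k+2j}$ and $E_1,E_2\sim s^2\chi^2_2$ be independent. Concavity of $\psi$ gives
    \begin{equation*}
        c_{j+2}-c_{j+1}=\Ep[\psi(W+E_1+E_2)-\psi(W+E_1)]\le\Ep[\psi(W+E_2)-\psi(W)]=c_{j+1}-c_j .
    \end{equation*}
    Hence $h''(x)=(2s^2)^{-2}\,\Ep[c_{N+2}-2c_{N+1}+c_N]\le0$, as claimed.

    Let $x=\|a\|^2$, and let $G'$ be an independent copy of $G$. By Jensen's inequality,
    \begin{equation*}
        h(x)\ge\Ep h(xC_k)=\Ep\psi\big(\|\sqrt{x/k}\,G'+sG\|^2\big)=\Ep\psi\big((x+ks^2)C_k\big).
    \end{equation*}
    Since $x+ks^2=\Ep\|a+sG\|^2$, the lemma holds for a single row.

    (b) In general, multiply $Z$ on the left by an orthogonal matrix that diagonalizes the common covariance. Each row then has the form in (a). Let $W_j$ be the squared norm of row $j$, put $y_j=\Ep W_j$, and discard the rows with $y_j=0$. The case $y=0$ is trivial. Part (a) holds for every $t$, so rescaling gives $\Ep\psi(yW_j/y_j)\ge\Ep\psi(yC_k)$. By concavity,
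    \begin{equation*}
        \Ep\psi(\|Z\|^2)=\Ep\psi\Big(\sum_j\frac{y_j}{y}\cdot\frac{yW_j}{y_j}\Big)\ge\sum_j\frac{y_j}{y}\,\Ep\psi\Big(\frac{yW_j}{y_j}\Big)\ge\Ep\psi(yC_k).\qedhere
    \end{equation*}
\end{proof}

\subsection{Proof of Lemma \ref{lem:localization}}

\begin{proof}
    By \eqref{eq:lipschitz} and $|\tau-\tau^\star|\le\eta$, we have $L_{z(\tau,w^\star)}\ge\ell_V-2\eta$ and $\bar z(\tau,w^\star)\le1+3\eta$. Thus $\viol(z(\tau,w^\star))\le3\eta$.

    Consider an iteration with anchor $x$, and put $v=w^\star-x$. The pair $(w^\star,w^\star w^{\star\top})$ lies in $\mathcal M$. Since the duality gap is at most $1$,
    \begin{equation*}
        \frac{\viol(y(\mu,S))}{\eta}+\frac{\lambda_{\max}(M_x(\mu,S))}{\delta}\le3+\frac{v^\top\sigma v}{\delta}+1 .
    \end{equation*}
    Both terms on the left are nonnegative, and $S-\mu\mu^\top\preceq M_x(\mu,S)$. Hence \eqref{eq:localized} holds if $v^\top\sigma v\le\delta$.

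    Suppose instead that $v^\top\sigma v>\delta$. The direction $e=\sum_j\epsilon_j\sqrt{\sigma_j}e_j$ is a unit vector. The Rademacher sum $\langle e,v\rangle$ has variance $v^\top\sigma v$, and its fourth moment is at most three times the squared variance. The Paley--Zygmund inequality and symmetry give
    \begin{equation*}
        \Pp\big(\langle e,v\rangle\ge\sqrt\delta/2\big)\ge\frac12\cdot\frac{(3/4)^2}{3}=\frac3{32}.
    \end{equation*}
    On this event, $\|v-\frac{\sqrt\delta}{2}e\|^2\le\|v\|^2-\delta/4$.

    Therefore, in each iteration, with conditional probability at least $3/32$, either \eqref{eq:localized} has occurred by now or $\|w^\star-x\|^2$ decreases by at least $\delta/4$. This quantity starts at $\|w^\star\|^2\le1$, so it cannot decrease in all $T=4/\delta+1$ iterations.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
    Take the correct guess, and condition on the history of a trial up to the first $(\mu,S)$ satisfying \eqref{eq:localized}. Write $y=y(\mu,S)$. Let $w$ be the rounded point of that iteration, and put $z=z(\tau,w)$.

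    (i) \textit{The relaxed losses.} We have $\bar y\le1+5\eta$ and $L_y(u_j)\ge j\eta-5\eta$. Let $u$ be a multiple of $1/n$, and put $j=\lfloor\ell_V(u)/\eta\rfloor$. If $j\ge1$, then $u\ge u_j$, so $L_y(u)\ge\ell_V(u)-6\eta$. For $j=0$, this bound is trivial. Both curves are linear between multiples of $1/n$, so $L_y\ge\ell_V-6\eta$ on $[0,1]$. Lemma \ref{lem:duality}(iii) gives $L_{yC_k}\ge\ell_{VC_k}-6\eta$.

    (ii) \textit{The expected curve.} Every column of $w$ enters $Z_i$ through the same matrix $X_iH^{-1/2}$. Thus $\Ep z_i$ depends on the covariance of $w$ only through the sum of its diagonal blocks, and $\Ep z_i=y_i$. Lemma \ref{lem:comparison} applies to each $Z_i(\tau,w)$. Averaging over $i$ gives $\Ep m_z(t)\ge m_{yC_k}(t)$. By Lemma \ref{lem:duality}(i),
    \begin{equation*}
        \Ep L_z(u)\ge\sup_{t\ge0}\{\Ep m_z(t)-(1-u)t\}\ge L_{yC_k}(u)\ge\ell_{VC_k}(u)-6\eta .
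    \end{equation*}

    (iii) \textit{Concentration.} Choose $u'_1<\cdots<u'_q=1$ with $\ell_{VC_k}(u'_j)=j\eta$, and put $h_j=L_z(u'_j)^{1/2}$. By \eqref{eq:localized}, $\Sigma\preceq5\delta I$. The Gaussian Poincar\'e inequality and \eqref{eq:lipschitz} give $\operatorname{Var}h_j\le5\delta=\eta^3/2$. By Chebyshev's inequality and a union bound, with probability at least $1/2$,
    \begin{equation*}
        |h_j-\Ep h_j|\le\eta\qquad\text{for all }j\in[q].
    \end{equation*}
    Note that $\Ep h_j\le(1+5\eta)^{1/2}\le5/4$. On the above event,
    \begin{equation*}
        h_j^2\ge\Ep h_j^2-\operatorname{Var}h_j-2\eta\,\Ep h_j\ge j\eta-9\eta,\qquad\bar z=h_q^2\le\big((1+5\eta)^{1/2}+\eta\big)^2\le1+8\eta .
    \end{equation*}
    Monotonicity gives $L_z\ge\ell_{VC_k}-10\eta$ on $[0,1]$. Since $L_z=\bar z\,\ell_z\le\ell_z+8\eta$, we obtain $\ell_z\ge\ell_{VC_k}-18\eta$.

    (iv) \textit{The model.} The model $\hat\theta=\theta(\tau,w)$ has $f(\hat\theta)=(s_0/\tau)^2z$. Its Lorenz curve is $\ell_z$, and $\tau\ge\tau^\star$ gives $\bar f(\hat\theta)\le(1+8\eta)\bar f(\theta^\star)$. As $18\eta\le\varepsilon$, both claims hold for $\hat\theta$.

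    By Lemma \ref{lem:localization}, one trial succeeds with probability at least $\frac12(3/32)^T$. All trials with the correct guess fail with probability at most $e^{-3/2}<1/3$. The running time follows from $q=O(1/\varepsilon)$ and $T=O(1/\varepsilon^3)$.
\end{proof}

\section{Proof of Hardness}\label{app:lower}

\subsection{Smooth Label Cover}

An instance consists of a regular graph $(\mathcal V,\mathcal E)$ and maps $\pi_{e,v}:[J]\to[J']$, one for each edge $e$ and each endpoint $v$ of $e$. A labeling $\lambda:\mathcal V\to[J]$ satisfies $e=\{v,v'\}$ if $\pi_{e,v}(\lambda(v))=\pi_{e,v'}(\lambda(v'))$. We use the following result of \citet{guruswami2016}, in the form stated by \citet{briet2017}.

\begin{theorem}[Smooth Label Cover]\label{thm:slc}
    For every $\zeta>0$, there is $D\in\N$ such that for every $\omega>0$, there are $J,J'\in\N$ for which the following holds. It is NP-hard to distinguish instances in which some labeling satisfies all edges (Yes) from instances in which every labeling satisfies less than a fraction $\zeta$ of the edges (No), even if the instances have these properties:
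    \begin{enumerate}
        \item[(a)] for each vertex $v$ and labels $j\ne j'$, at most a fraction $\omega$ of the edges $e$ at $v$ have $\pi_{e,v}(j)=\pi_{e,v}(j')$;
        \item[(b)] every preimage $\pi_{e,v}^{-1}(l)$ has at most $D$ elements;
        \item[(c)] any set containing a fraction $\xi$ of the vertices spans at least a fraction $\xi^2/2$ of the edges.
    \end{enumerate}
\end{theorem}

Given an instance, let $\mathcal H$ be the linear space of all $a=(a_v)_{v\in\mathcal V}$, with $a_v\in\R^J$, such that
\begin{equation}\label{eq:folding}
    \sum_{j\in\pi_{e,v}^{-1}(l)}a_v(j)=\sum_{j\in\pi_{e,v'}^{-1}(l)}a_{v'}(j)\qquad\text{for all }e=\{v,v'\}\in\mathcal E,\ l\in[J'].
\end{equation}
The next lemma is the decoding argument of those two papers. We reproduce it in the form that we need.

\begin{lemma}\label{lem:decode}
    For every $\xi\in(0,1)$, the parameters $\zeta$ and $\omega$ can be chosen so that the following holds in every No instance. For every $a\in\mathcal H$, less than a fraction $\xi$ of the vertices satisfy both $\|a_v\|\le1/\xi$ and $\max_j|a_v(j)|\ge\xi$.
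\end{lemma}

\begin{proof}
    Take $\zeta=\xi^{10}/64$, and let $D$ be given by Theorem \ref{thm:slc}. Put $N=16D^2/\xi^4$ and $\omega=\xi^2/(8N^2)$. Suppose that the set $\mathcal V_0$ of vertices in the statement contains at least a fraction $\xi$ of $\mathcal V$. For $v\in\mathcal V_0$, define
    \begin{equation*}
        I_v=\{j:|a_v(j)|\ge\xi/2\},\qquad I'_v=\{j:|a_v(j)|\ge\xi/(4D)\}.
    \end{equation*}
    Then $1\le|I_v|\le4/\xi^4$ and $|I'_v|\le N$. Call an edge $e$ inside $\mathcal V_0$ good if $\pi_{e,v}$ is injective on $I'_v$ at both endpoints $v$. By (a), (c), and regularity, the good edges make up at least a fraction $\xi^2/2-2\omega N^2=\xi^2/4$ of $\mathcal E$.

    Let $e=\{v,v'\}$ be good. Choose $j$ with $|a_v(j)|\ge\xi$, and put $l=\pi_{e,v}(j)$. The other labels in $\pi_{e,v}^{-1}(l)$ lie outside $I'_v$. By (b), the left-hand side of \eqref{eq:folding} has absolute value at least $3\xi/4$. On the right-hand side, at most one label lies in $I'_{v'}$, and the other labels contribute at most $\xi/4$. Hence some $j'\in I_{v'}$ has $\pi_{e,v'}(j')=l$.

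    Now label each $v\in\mathcal V_0$ independently and uniformly from $I_v$. Each good edge is satisfied with probability at least $(\xi^4/4)^2$. Some labeling therefore satisfies at least a fraction $\xi^{10}/64=\zeta$ of the edges, which is a contradiction.
\end{proof}

\subsection{Hard Regression Instances}

\begin{proposition}\label{prop:subspace}
    Fix $r\in\N$ and $\varepsilon>0$. Given a rational matrix $X$ with $n$ rows and a rational vector $y\in\R^n$ outside its column space, it is NP-hard to distinguish between the following cases:
    \begin{enumerate}
        \item[(Yes)] $X\theta-y\in\{-1,1\}^n$ for some $\theta$;
        \item[(No)] for every nonzero $Z\in\R^{n\times r}$ whose columns lie in the span of $y$ and the columns of $X$, the vector $z$ of squared row norms of $Z$ satisfies $\ell_z\le\ell_{C_r}+\varepsilon$.
    \end{enumerate}
\end{proposition}

\begin{proof}
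    (i) \textit{Parameters.} Choose $t_0\ge1$ with $m_{C_r}(t_0)\ge1-\varepsilon$, and put $b=4t_0/\varepsilon$. Let $\nu$ be given by Lemma \ref{lem:clt} for $r$, $b$, and $\eta=\varepsilon/2$. Choose $\xi\in(0,1)$ with
    \begin{equation*}
        \xi\le\min\big\{b^{-1/2},\ \nu/\sqrt r,\ \varepsilon/(4rt_0)\big\}.
    \end{equation*}
    Take an instance of Smooth Label Cover with the parameters of Lemma \ref{lem:decode}. The number $J$ is a constant.

    (ii) \textit{Construction.} Index the rows by pairs $(v,\epsilon)\in\mathcal V\times\{-1,1\}^J$. Define the injective linear map $\Phi:\mathcal H\to\R^n$ by $(\Phi a)_{v,\epsilon}=\langle a_v,\epsilon\rangle$. Fix a vertex $v_0$, and put $\phi(a)=\sum_ja_{v_0}(j)$. By linear algebra, find $a^\circ\in\mathcal H$ with $\phi(a^\circ)=1$. Let $y=-\Phi a^\circ$, and let the columns of $X$ span $\Phi(\mathcal H\cap\ker\phi)$. Then $y$ lies outside the column space of $X$, and the vectors $X\theta-y$ are exactly the $\Phi a$ with $a\in\mathcal H$ and $\phi(a)=1$.

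    (iii) \textit{Yes case.} Let $\lambda$ satisfy all edges, and let $a_v$ be the coordinate vector of $\lambda(v)$. Then $a\in\mathcal H$, $\phi(a)=1$, and $(\Phi a)_{v,\epsilon}=\epsilon_{\lambda(v)}\in\{-1,1\}$. In particular, if $a^\circ$ does not exist, the input is not a Yes instance. In that event we output a fixed No instance, such as $X=0$ and $y=(1,0,\ldots,0)^\top$ with $n$ large.

    (iv) \textit{No case.} Let $Z$ have columns $\Phi a^1,\ldots,\Phi a^r$, with $a^c\in\mathcal H$. Put $a_{v,j}=(a^1_v(j),\ldots,a^r_v(j))\in\R^r$ and $s_v=\sum_j\|a_{v,j}\|^2$. Then $z_{v,\epsilon}=\|\sum_j\epsilon_ja_{v,j}\|^2$, and $\bar z$ is the average of the $s_v$. Rescale $Z$ so that $\bar z=1$.

    Call a vertex \textit{flat} if $s_v\le b$ and $\max_j\|a_{v,j}\|\le\nu$. At most a fraction $1/b$ of the vertices have $s_v>b$. If $s_v\le b$ and $v$ is not flat, then some column $c$ has $\|a^c_v\|\le1/\xi$ and $\max_j|a^c_v(j)|\ge\xi$. By Lemma \ref{lem:decode}, the fraction of vertices that are not flat is at most $1/b+r\xi\le\varepsilon/(2t_0)$.

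    For $t\le t_0$, these vertices contribute at most $\varepsilon/2$ to $m_z(t)$. We apply Lemma \ref{lem:clt} to the flat vertices and then use Jensen's inequality:
    \begin{equation*}
        m_z(t)\le\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\Ep\min\{s_vC_r,t\}+\varepsilon\le m_{C_r}(t)+\varepsilon .
    \end{equation*}
    For $t>t_0$, we have $m_z(t)\le1\le m_{C_r}(t)+\varepsilon$. Lemma \ref{lem:duality}(ii) gives $\ell_z\le\ell_{C_r}+\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
    Take $(X,y)$ from Proposition \ref{prop:subspace} with $r=k$. Give each client one row of $X$ and the corresponding row of $Y=(y,0,\ldots,0)\in\R^{n\times k}$. Call the resulting losses $f^0_i$. In the Yes case, some model has $f^0_i=1$ for all $i$. In both cases, $X\theta-Y$ is never zero, and its columns lie in the span in the proposition. In the No case, every model therefore satisfies $\ell_{f^0(\theta)}\le\ell_{C_k}+\varepsilon$.

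    Write $V$ as the uniform law on a list of rationals $v_1,\ldots,v_m$. Replace client $i$ by $m$ clients with losses $v_1f^0_i,\ldots,v_mf^0_i$. The data stay rational: a factor $p/p'$ is realized by $pp'$ copies of the row divided by $p'$, and the factor $0$ by a zero row. The average loss is unchanged, so Assumption \ref{assump:positive} holds.

    The loss distribution of each model is now its old loss distribution multiplied by an independent copy of $V$. In the Yes case, some model has loss distribution $V$. In the No case, Lemma \ref{lem:duality}(iii) gives $\ell_{f(\theta)}\le\ell_{VC_k}+\varepsilon$ for all $\theta$.
\end{proof}

\section{Proofs for Section \ref{sec:indices}}

In each unattainability proof, we exhibit Yes instances that satisfy the promise and No instances on which no model meets the guarantee. Running an algorithm and evaluating its output then separates the two cases with one-sided error.

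\begin{proof}[Proof of Corollary \ref{cor:index}]
    (i) The index is a non-increasing function of $\ell(1-\alpha)$ and $\ell(\beta)$, and it is continuous where $\ell(\beta)>0$. Apply Theorems \ref{thm:upper} and \ref{thm:lower} with $V\equiv1$ and small $\varepsilon$.

    (ii) Let $\Ri_{\alpha,\beta}(V)\le R$. Rescale $V$ so that the mean of its top fraction $\alpha$ is $1$. Then $\Ep V\le1$ and $x:=L_V(\beta)\ge\beta/R$. Put $h=Q_V(\beta)$. We have $x\le\beta h$, and $h\le1$ because $\beta\le1-\alpha$. Convexity of $L_V$ gives
    \begin{equation*}
        L_V(u)\ge\big(x+h(u-\beta)\big)_+=L_W(u),
    \end{equation*}
    where $W$ equals $h$ with probability $p=1-\beta+x/h$ and is zero otherwise. By Lemma \ref{lem:duality}(iii), $hp\le1$, and convexity of $\ell_{C_k}$,
    \begin{equation*}
        \ell_{VC_k}(\beta)\ge L_{VC_k}(\beta)\ge L_{WC_k}(\beta)=hp\,\ell_{C_k}\Big(\frac{x}{hp}\Big)\ge\ell_{C_k}(x)\ge\ell_{C_k}(\beta/R).
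    \end{equation*}
    Theorem \ref{thm:upper} with $\varepsilon=\ell_{C_k}(\beta/R)/2$ yields a model with index at most $2\beta/(\alpha\,\ell_{C_k}(\beta/R))$. By Example \ref{ex:chi}, this is at most $c'R^{1+2/k}$.

    Conversely, put $p=1-\beta+\beta/R$, and let $V$ equal $1/p$ with probability $p$ and zero otherwise. Since $p\ge\alpha$, we have $\Ri_{\alpha,\beta}(V)=R$. The numerator of $\Ri_{\alpha,\beta}$ is always at least $1$, and $p\ge1-\beta$. Hence, for a suitable $c>0$,
    \begin{equation*}
        \Ri_{\alpha,\beta}(VC_k)\ge\frac{\beta}{\ell_{C_k}(\beta/(Rp))}\ge2cR^{1+2/k}.
    \end{equation*}
    Apply Theorem \ref{thm:lower} with this $V$ and small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gini}]
    Let $V'$ and $C_k'$ be independent copies of $V$ and $C_k$. We have
    \begin{equation*}
        \min\{VC_k,V'C_k'\}\ge\min\{V,V'\}\min\{C_k,C_k'\}.
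    \end{equation*}
    Taking expectations gives $1-\Gini(VC_k)\ge(1-\Gini(V))(1-g_k)$, so attainability follows from Theorem \ref{thm:upper}. Equality holds when $V$ is zero with probability $\gamma$ and $1/(1-\gamma)$ otherwise. This law has Gini coefficient $\gamma$, and Theorem \ref{thm:lower} gives unattainability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:discrepancy}]
    (i) Fix $\rho\in(1,\rho_\star)$. Use the losses $f^0_i$ from the proof of Theorem \ref{thm:lower}, with $\varepsilon$ so small that every model has $\Ri_{\alpha',\alpha'}(f^0(\theta))\ge\rho$ in the No case. Replicate these clients equally, and add clients with constant loss $1$ so that the added clients form exactly a fraction $\alpha$ of all $n$ clients. Then $\alpha n$ clients are a fraction $\alpha'$ of the replicated ones.

    In the Yes case, some model has all losses equal to $1$, so $\min_\theta D_\varphi(\theta)\le1-\varphi$. Consider any model in the No case. The constant clients give $F_A\ge1$. Moreover, $F_A$ is at least the mean of the $\alpha n$ largest losses among the replicated clients, and $F_B$ is at most the mean of the $\alpha n$ smallest. Hence $F_B\le F_A/\rho$ and $D_\varphi\ge1-\varphi/\rho$. Let $\rho$ tend to $\rho_\star$.

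    (ii) Use the same instances. Enlarging $A$ and $B$ to $\Delta^{n-1}$ can only increase $D_\varphi$, and it leaves the value $1-\varphi$ of the perfectly fair model unchanged. As $\alpha\to0$, we have $\rho_\star\to\infty$ by Example \ref{ex:chi}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rotation}]
    For attainability, apply Theorem \ref{thm:upper} to the problem with $kK$ outputs and targets $(Y_i,\ldots,Y_i)$. Its loss at $(\theta_1,\ldots,\theta_K)$ is $K$ times the loss of the uniform rotation. Compare with the model $(\theta^\star,\ldots,\theta^\star)$.

    For hardness, use Proposition \ref{prop:subspace} with $r=kK$ in the proof of Theorem \ref{thm:lower}. The losses $\sum_jp_jf^0_i(\theta_j)$ are the squared row norms of the nonzero matrix
    \begin{equation*}
        \big(\sqrt{p_1}\,(X\theta_1-Y),\ \ldots,\ \sqrt{p_K}\,(X\theta_K-Y)\big),
    \end{equation*}
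    whose $kK$ columns lie in the required span. The rest of that proof is unchanged.
\end{proof}

\end{document}
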